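# The Exact Price of Efficient Decoding in Slepian–Wolf Compression of Black-Box Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far arbitrary correlated binary data can be compressed at separate terminals when decoding must be efficient. The decoder accesses the source only through an oracle that returns, with finite precision, its free energy and single-site marginals in any external fields. Mean-field decoders are of this kind. Consider codes that must serve every source whose data satisfy the Slepian–Wolf inequalities at rates $(h_1,\dots,h_T)$. We prove that with subexponentially many oracle calls the optimal rate of terminal $t$ is $h_t\ln(e/h_t)$, instead of $h_t$. Sparse linear codes attain this rate in linear time, and no encoder, linear or not, improves on it. For one encoder we find the exact trade-off between the rate and the exponent of the number of calls. In particular, compressing $N$ bits at rate $h$ takes $2^{h(1-h)N}$ calls, to exponential order. With side information at the decoder, the same limits hold even if the encoder knows the joint distribution. If the oracle gives only next-bit probabilities, the optimal rate for subexponentially many calls is one.

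---

A receiver in a communication network often knows much that the senders do not. It collects correlated data from several terminals, and it may hold a detailed statistical model of them. Network information theory says that this knowledge is as useful at the receiver as it would be at the senders. Whether that remains true when the receiver has limited time is a separate question.

On a single link, time is no obstacle. Shannon's entropy bound [1] is reached by the Lempel–Ziv algorithm for ergodic sources [2], and by arithmetic coding for any source whose conditional probabilities can be evaluated. Slepian and Wolf (SW) proved that separate encoding costs nothing in rate [3]. Their theorem extends to general sources [4], and even to individual strings with polynomial-time encoders [5]. In this generality, however, the decoders search exhaustively.

Murayama [6] took the difficulty of carrying Lempel–Ziv coding over to networks as a reason to study sparse linear codes. His replica calculation indicates that, at large connectivity, they reach the SW region for an *arbitrary* joint distribution. The source enters his saddle point equations only through effective fields, that is, through its marginals in independent external fields. In his memoryless example, the practical decoder of Thouless–Anderson–Palmer (TAP) type stops at a spinodal line well short of the theoretical limit.

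For structured sources, gaps of this kind have since been closed. Spatial coupling does so for symmetric memoryless channels [7] and for SW problems of erasure type, with numerical evidence in other cases [8]. Polarization does so for memoryless pairs and for hidden Markov sources [9]. For complex correlations there are learned schemes, evaluated empirically [10]. The negative results we know of concern a particular algorithm, such as sequential decoding [11], or a prescribed measurement, as in the hardness of posterior sampling from diffusion models [12]. They leave open whether a better code could close the gap for all sources.

In this letter we show that no code can do so as long as the decoder knows the source only through its effective fields, and we compute the gap exactly.

Several ingredients are borrowed. Oracles for conditional marginals appear in parallel sampling [13]. That entropy accumulates concavely along a random ordering is Han's inequality [14]. It is closely related to the area theorem, which has been used to bound partial recovery from erasures [15], and both ideas appear in recent work on masked generative models [16]. Our rate allocation resembles harmonic broadcasting [17]. To our knowledge, the rate formulas and the matching bounds for all encoders are new.

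We begin with the model. Logarithms written $\log$ are binary. There is a fixed number $T$ of terminals. Terminal $t$ holds $x^t\in\{0,1\}^N$, and $P$ is any distribution of $x=(x^1,\dots,x^T)$. Given $\boldsymbol h\in(0,1)^T$, call the pair $(P,x)$ *admissible* if $P(x)>0$ and

$$-\log P\big(x^U\mid x^{U^c}\big)\le N\sum_{t\in U}h_t\qquad\text{for all nonempty }U\subseteq\{1,\dots,T\}.\tag{1}$$

These are the SW inequalities for an individual realization. With unlimited decoding time, random parity checks at rates $h_t+\varepsilon$ recover every admissible pair with high probability. Side information $y$ at the decoder is covered by taking $P=P(\cdot\mid y)$.

A *query* is a product weight $w(\sigma)=\prod_i w_i(\sigma_i)$, where the $w_i(0),w_i(1)$ are nonnegative rationals with sum one. Taking $w_i(a)=1$ *pins* site $i$ to the value $a$. Put

$$Z(w)=\sum_\sigma P(\sigma)w(\sigma).$$

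A *$\delta$-oracle* for $P$ is a fixed function of the query. If $Z(w)=0$, it says so. Otherwise it returns $\ln Z(w)$ and all single-site marginal distributions of $Pw/Z(w)$, each with additive error at most $\delta$. One iteration of a TAP or belief propagation decoder needs at most $TN$ calls.

A *code* consists of encoders, which map $x^t$ to at most $R_tN$ bits, and a decoder, which sees the codewords and calls the oracle adaptively. All may use a common random variable $\omega$, independent of $x$, such as a choice of matrices. Except in Theorem 3, the code does not depend on $P$. Define

$$\psi(h)=\int_0^1\min\Big(1,\frac hs\Big)\,ds=h\ln\frac eh .\tag{2}$$

**Theorem 1.** *Fix $T$ and $\boldsymbol h\in(0,1)^T$.*

*(a) For every $\varepsilon>0$ there are $\delta,c>0$ and, for all large $N$, random linear encoders of rates at most $\psi(h_t)+\varepsilon$, with bounded row and column weights, having the following property. For each integer $d\ge1$, a decoder using $O(d)$ calls and $O(dN)$ operations has error probability $O(e^{-cd}+e^{-cN})$ on every admissible pair and every $\delta$-oracle. All constants depend only on $T,\boldsymbol h,\varepsilon$.*

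*(b) Suppose $R_t<\psi(h_t)$ for some $t$. Then there are $b,\kappa,c>0$ such that, for all large $N$, every code with these rates and at most $2^{bN}$ calls has error probability at least $c$ for some source $P$ and some $2^{-\kappa N}$-oracle. Here $x$ is drawn from $P$, and every point of its support is admissible.*

Operations are counted on a unit-cost random access machine, with the code given. Part (b) places no restriction on the encoders or on the computation between calls. For example, a code of rate $1/2$ can serve all sources efficiently only up to $h\approx0.187$.

The next result describes the whole range between $\psi(h)$ and $h$. For $b\ge0$ let

$$\Psi(h,b)=h+\sup_{k=0,1,2,\dots}k\big(h-h^{1+1/k}-b\big),\tag{3}$$

where the term $k=0$ is zero.

**Theorem 2.** *Let $T=1$, $0<h<1$ and $b\ge0$.*

*(a) For every $\varepsilon>0$ there are $\delta>0$ and, for all large $N$, random linear codes of rate at most $\Psi(h,b)+\varepsilon$ whose decoder uses at most $2^{(b+\varepsilon)N}$ calls and operations. The error probability is exponentially small, uniformly over admissible pairs and $\delta$-oracles.*

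*(b) If $R<\Psi(h,b)$, the conclusion of Theorem 1(b) holds with this value of $b$.*

Since $k(1-h^{1/k})$ increases to $\ln(1/h)$, we have $\Psi(h,b)\to\Psi(h,0)=\psi(h)$ as $b\to0$. For $b>0$ the curve is piecewise linear, with kinks accumulating at zero. It equals $h$ exactly when $b\ge h(1-h)$.

One might blame the loss on the encoder's ignorance of the distribution. In fact, ignorance of the other terminal's data is enough.

**Theorem 3.** *Let $R<\Psi(h,b)$. There are $\kappa,c>0$ such that the following holds for all large $N$. Let $\mathcal D$ be any family of at most $2^{2^{hN/2}}$ deterministic decoders, each making at most $2^{bN}$ calls. Then there are a distribution $P(x,y)$ of two $N$-bit strings, and $2^{-\kappa N}$-oracles for the laws $P(\cdot\mid y)$, such that:*

- *$-\log P(x\mid y)\le hN$ on the support of $P$;*
- *every decoder in $\mathcal D$, given $y$, the oracle for $P(\cdot\mid y)$ and $RN$ bits computed from $x$, errs with probability at least $c$, even if the encoder knows $P$ and all the oracles.*

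The family $\mathcal D$ may contain all programs of subexponential length that obey the bound on calls. An encoder that saw $y$ would reach rate $h+o(1)$ on the same source by arithmetic coding, with $N$ calls.

Arithmetic coding needs only a left-to-right predictor. For distributed compression such a predictor is, in the worst case, of no use.

**Theorem 4.** *Let $T=1$, $0<h<1$ and $R<1$, and let the oracle return only the exact probabilities $P(\sigma_{i+1}\mid\sigma_1,\dots,\sigma_i)$. There are $b,c>0$ such that, for all large $N$, every code of rate $R$ with at most $2^{bN}$ calls errs with probability at least $c$ on some source that is uniform on at most $2^{hN}$ strings.*

We first construct the codes. The decoder uncovers the data in a random order. By the time a fraction $s$ is known, at most $hN$ bits of information have been revealed, so at some earlier moment the source must have been predictable at about $h/s$ bits per site or less. Supplying that many checks at every $s$ costs the integral (2).

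Consider one terminal. Fix $\delta\in(0,1/5)$ and integers $L,\ell$. By padding the data with zeros we may assume that $L\ell$ divides $N$. Let $\pi$ be a uniformly random ordering of the sites, cut into consecutive blocks $B_1,\dots,B_L$ of size $n=N/L$.

Given a string and $0\le\tau<N$, pin the sites $\pi(1),\dots,\pi(\tau)$ to its values and put $w_i=1/2$ elsewhere. Let $o_i$ be the marginals returned, taken to be uniform if $Z=0$, and define the *predictor*

$$q_i^\tau(a)=\frac{o_i(a)+\delta}{1+2\delta}.$$

For the true string, the *loss* $\lambda_i^\tau=-\log q_i^\tau(x_i)$ lies in $[0,\Lambda]$, where $\Lambda=\log(2+1/\delta)$, and

$$\lambda_i^\tau\le-\log P\big(x_i\mid x_{\pi(1)},\dots,x_{\pi(\tau)}\big)+3\delta.\tag{4}$$

Let $g_\tau$ be the mean of $\lambda_i^\tau$ over the unpinned sites. We call an event *negligible* if its probability is $O(e^{-cN})$ for some $c>0$, uniformly in $P$, in $x$ with $P(x)>0$, and in the $\delta$-oracle.

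**Lemma 1.** *Outside a negligible event,*

$$\sum_{\tau<M}g_\tau\le-\log P\big(x_{\pi(1)},\dots,x_{\pi(M)}\big)+4\delta N\qquad\text{for all }M\le N,\tag{5}$$

$$\sum_{i\in B_{j+1}}\lambda_i^\tau\le n(g_\tau+\delta)\qquad\text{for all }j<L,\ \tau\le jn.\tag{6}$$

*Proof.* The variables $\lambda^\tau_{\pi(\tau+1)}-g_\tau$ are martingale differences bounded by $\Lambda$. Azuma's inequality, (4) and the chain rule give (5). Given $\pi(1),\dots,\pi(\tau)$, the block $B_{j+1}$ is a uniform sample of the unpinned sites. Hoeffding's inequality for sampling without replacement [18] therefore gives (6). The union bounds involve only $O(N)$ events. ∎

Each block is compressed by a concatenated code in the manner of Forney [19]. We use the following result of Sipser and Spielman [20]. For each $\delta>0$ there is $\gamma>0$ such that, for all large $n$, there is a matrix with $n$ columns, at most $\delta n$ rows and bounded row and column weights, from whose syndrome any vector of weight at most $\gamma n$ can be recovered in time $O(n)$.

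The block code of *nominal rate* $r$ has three parts:

1. The block is cut, in the order $\pi$, into words of length $\ell$. Each word gets $\lceil(r+2\delta)\ell\rceil$ independent, uniformly random parity checks.
2. The Sipser–Spielman syndrome of the block is sent.
3. The bits at $\lfloor\delta n\rfloor$ distinct random positions are sent.

Choose $\ell\ge1/\delta$ so large that both $e^{-2\ell\delta^2/\Lambda^2}$ and $2^{-\delta\ell}$ are at most $\gamma/4$. The code has bounded weights and at most $(r+5\delta)n$ rows.

A *trial* with predictor $q^\tau$ finds, in each word, the most likely string that satisfies part 1. It corrects the result using part 2, stopping after $O(n)$ steps. It accepts the outcome if this agrees with parts 2 and 3. A trial takes $O(N)$ operations.

**Lemma 2.** *Consider a trial on $B_{j+1}$ with the predictor $q^\tau$ of the true string, where $\tau\le jn$. Outside a negligible event, it does not accept a wrong block, and it accepts the true block if $g_\tau\le r$.*

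*Proof.* A wrong outcome that agrees with part 2 differs from the truth in more than $\gamma n$ places. The outcome is independent of the positions in part 3, so it passes that test with probability at most $(1-\gamma)^{\lfloor\delta n\rfloor}$.

Now condition on $\pi(1),\dots,\pi(\tau)$ and suppose $g_\tau\le r$. Call a word *heavy* if its total loss exceeds $(r+\delta)\ell$. By Hoeffding's inequality, each word is heavy with probability at most $\gamma/4$. A transposition of the unpinned sites changes the number of heavy words by at most two. The bounded differences inequality for permutations [18] shows that their fraction exceeds $\gamma/2$ with negligible probability.

For a word that is not heavy, at most $2^{(r+\delta)\ell}$ strings are as likely as the true one. Given $\pi$, such words are therefore decoded wrongly with probability at most $2^{-\delta\ell}\le\gamma/4$, independently of each other. Outside a negligible event, at most a fraction $\gamma$ of all words is wrong, and part 2 corrects them. ∎

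*Proof of Theorem 1(a).* The terminals use independent orderings and block codes. For $0\le j<L$, terminal $t$ sends block $j+1$ uncompressed if $j/L\le h_t$. Otherwise it uses the nominal rate

$$r_{t,j}=\frac{h_tL}{j}+\frac{5\delta}{h_t}.$$

Comparison with the integral (2) bounds its total rate by $\psi(h_t)+1/L+10\delta/h_t$. This is below $\psi(h_t)+\varepsilon$ for suitable $L$ and $\delta$.

The state of the decoder is $\boldsymbol j=(j_1,\dots,j_T)$, where $j_t$ is the number of initial blocks of terminal $t$ already known. It starts from the uncompressed blocks. In each round, let $U=\{t:j_t<L\}$. For each $t\in U$ the decoder does the following.

- It pins all sites of the terminals outside $U$, and the known sites of the terminals $t'\in U$ with $t'<t$. Write $P_{\boldsymbol j,t}$ for the conditional law of terminal $t$ when these pins take their true values.
- Keeping those pins, it makes $d$ trials on block $j_t+1$ of terminal $t$, each with an independent uniform $\tau\in\{0,\dots,j_tn-1\}$.

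At the first acceptance it increases $j_t$ and starts a new round. If nothing is accepted, it gives up. There are at most $TL$ rounds.

The law $P_{\boldsymbol j,t}$ is independent of the randomness of terminal $t$, so Lemmas 1 and 2 apply to it. There are $O(N)$ triples $(\boldsymbol j,t,\tau)$. Outside a negligible event, the conclusions of both lemmas hold for all of them. By induction, the decoder then never accepts a wrong block.

It remains to show that it advances. Let $S_t$ be the known sites of terminal $t$. The chain rule and (1) give

$$\sum_{t\in U}-\log P_{\boldsymbol j,t}\big(x^t_{S_t}\big)\le-\log P\big(x^U\mid x^{U^c}\big)\le N\sum_{t\in U}h_t .$$

Hence, for some $t\in U$, the term on the left is at most $h_tN$. For this $t$, inequality (5) and $j_t/L>h_t$ show that the average of $g_\tau$ over $\tau<j_tn$ is at most $r_{t,j_t}-\delta/h_t$. By Markov's inequality, the fraction of these $\tau$ with $g_\tau\le r_{t,j_t}$ is at least $\delta/(h_tr_{t,j_t})\ge\delta/2$. Each round therefore fails with probability at most $(1-\delta/2)^d$. ∎

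With exponentially many calls, the decoder can carry a list of candidates and the encoder can postpone some of its checks.

*Proof of Theorem 2(a).* We may assume $b\le h(1-h)$. Put $s_j=j/L$, $\alpha=1/L+6\delta$ and

$$\beta(s,s')=(s'-s)\min(1,h/s').$$

Given values for the first $j-1$ blocks, define a law $\mu_j$ on block $j$. It is the equal mixture of the uniform law and the laws $\prod_{i\in B_j}q_i^\tau$ with $\tau<(j-1)n$.

For the true string, let $\bar g_j$ be the minimum of $1$ and of the $g_\tau$ with $\tau<(j-1)n$. This sequence is nonincreasing. For $j\ge2$, $\bar g_j$ is at most the average of $g_\tau$ over $(j-2)n\le\tau<(j-1)n$. Fix an ordering for which (5) and (6) hold. Then

$$\frac1L\sum_{j=1}^L\bar g_j\le h+\frac1L+4\delta,\qquad-\log\mu_j(x_{B_j})\le n(\bar g_j+\delta)+\log N .$$

The average of $\bar g_{I+1},\dots,\bar g_J$ is at most $1$, and at most the average of $\bar g_1,\dots,\bar g_J$. Hence, for large $N$, the string $\sigma=x$ satisfies

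$$-\sum_{I<j\le J}\log\mu_j(\sigma_{B_j})\le N\big(\beta(s_I,s_J)+\alpha\big)\qquad\text{for all }0\le I<J\le L.\tag{7}$$

Call a prefix *plausible* if it satisfies those inequalities (7) that involve only its own blocks, with the $\mu_j$ computed from it. Because the $\mu_j$ are conditional probabilities, at most $2^{N(\beta(s_I,s_J)+\alpha)}$ plausible prefixes of $J$ blocks agree with $x$ on the first $I$ blocks.

Define $\rho_0=0$ and

$$\rho_J=\max\Big\{\rho_{J-1},\ \max_{I<J}\big[\rho_I+\beta(s_I,s_J)-b\big]\Big\}.$$

For each $J$, the encoder sends $\lceil N(\rho_J-\rho_{J-1})\rceil$ uniformly random parity checks on the first $J$ blocks. It adds $\lceil N(b+2\alpha)\rceil$ final checks on the whole string. The decoder extends prefixes one block at a time, keeping those that are plausible and pass the checks so far.

A prefix of $J$ blocks whose first wrong block is $I+1$ passes with probability at most $2^{-N(\rho_J-\rho_I)}$. The expected number of wrong survivors at any stage is therefore at most $L\,2^{N(b+\alpha)}$. Outside a negligible event, no list exceeds $2^{N(b+2\alpha)}$ entries and the final checks leave only $x$. The decoder gives up if a list is longer, so its cost is at most $2^{N(b+2\alpha+1/L)}$ times a polynomial.

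The rate is $\rho_L+b+2\alpha+o(1)$, so it suffices to show $\rho_L+b\le\Psi(h,b)$. This is clear if $\rho_L=0$. Otherwise $\rho_L$ is a sum of terms $\beta-b$ over disjoint intervals. Extending an interval to the left increases $\beta$, so for some $k\ge0$ and $0<u_0<\dots<u_k\le1$,

$$\rho_L+b\le\beta(0,u_0)+\sum_{i=1}^k\big[\beta(u_{i-1},u_i)-b\big].$$

If $u_k\le h$, the right side is at most $h$. Otherwise, replace the points below $h$, if there are any, by the single point $h$. This does not increase $k$. It also does not decrease the sum of the $\beta$'s, because $u+h(1-u/u')\le h+h(1-h/u')$ whenever $u\le h\le u'$.

We may thus assume $u_0\ge h$. The right side is then $h+\sum_i[h(1-u_{i-1}/u_i)-b]$. The $k$ ratios $u_{i-1}/u_i$ have product at least $h$, so their sum is at least $kh^{1/k}$. This gives the bound (3). ∎

We now turn to the lower bounds. The hard sources are uniform on random subsets of subcubes, a hard-constraint version of the random energy model. Their marginals reveal almost nothing about $x$ until the external fields carry about $hN$ bits of information on it. A successful decoder must therefore be able to build such fields from the codeword, on subcubes of every size. We combine these fields into a description of $x$ that is too short to exist. The summation over sizes is a discrete area theorem, and its use against oracle algorithms is in the spirit of the compression method of Gennaro and Trevisan [21].

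If $R<h$, Theorems 2(b) and 3 follow by counting, with $x$ uniform on a subcube of dimension $\lfloor hN\rfloor$. We may therefore fix $k\ge1$ and $\kappa>0$ such that

$$R<h+k\theta,\qquad\theta=h-h^{1+1/k}-b-2\kappa .\tag{8}$$

Let $x$ be uniform on $\{0,1\}^N$, and let $m$ be its codeword. Independently choose a uniformly random chain of sets

$$\{1,\dots,N\}=E_0\supset E_1\supset\dots\supset E_k,\qquad|E_j|=\lfloor h^{j/k}N\rfloor .$$

Put $F_j=E_j\setminus E_{j+1}$ for $j<k$, and $F_k=E_k$. Identify $\{0,1\}^{E_j}$ with the subcube of strings that agree with $x$ outside $E_j$.

For $j<k$, let $C_j^\circ\subseteq\{0,1\}^{E_j}$ contain each point with probability

$$p_j=2^{\lfloor hN\rfloor-2-|E_j|},$$

independently of the other points and of $x$, and set $C_j=C_j^\circ\cup\{x\}$. Let $C_k$ be the whole subcube $\{0,1\}^{E_k}$. The source at *level* $j$ is uniform on $C_j$. A given set is equally likely to arise from each of its points, so $x$ is uniform on $C_j$ given $E_j$ and $C_j$. By the Chernoff bound, $|C_j|\le2^{hN}$ except with doubly exponentially small probability.

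Take $\delta=2^{-\lceil\kappa N\rceil}$. The oracle computes $\ln Z$ and the $N$ probabilities that a site equals one. It replaces each exact value $v$ by $\delta\lfloor v/\delta+\zeta\rfloor$, with an independent uniform $\zeta\in[0,1)$ for each level, query and component. Once these variables are fixed, this is a $\delta$-oracle. Two values $v,v'$ are rounded differently with probability at most $|v-v'|/\delta$.

At level $j$ we give the decoder $j$, $E_j$ and the bits of $x$ outside $E_j$, in addition to $m$ and $\omega$. We may assume that it never repeats a query, and that one query pins all sites to its output. It makes at most $2^{bN}+1$ queries, whatever the answers.

For $j<k$, the *blank run* is the run with the same inputs and rounding variables, but with $C_j^\circ$ in place of $C_j$. If $C_j^\circ$ is empty, every answer is $Z=0$. The blank run depends on $x$ only through $m$ and the bits outside $E_j$.

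The next lemma says that a query either ranks many strings as high as $x$, or yields a product distribution that predicts $x$ well.

**Lemma 3.** *There is $\Delta=O(\sqrt N\log N)$ with the following property. To each query $w$ and set of sites $E$ one can assign a family $\mathcal V(w,E)$ of at most $2^\Delta$ product distributions on $\{0,1\}^E$, whose single-site probabilities are at least $1/(\sqrt N+3)$. For each $x$ there are $V\in\mathcal V(w,E)$ and a nonempty set $A=A(w,E,x)$ of strings agreeing with $x$ outside $E$, such that*

$$w(\sigma)\ge w(x)\ \text{ for all }\sigma\in A,\qquad V(x_E)\ge2^{-\Delta}/|A| .\tag{9}$$

*As $w,E,x$ vary, only $2^{O(N\log N)}$ different sets $A$ occur.*

*Proof.* At each site call the value of smaller weight *unfavoured*, breaking ties by a fixed rule. Order $E$ by increasing ratio $\min w_i/\max w_i$. Cut it into $G$ consecutive groups of $a=\lceil\sqrt N\rceil$ sites and a shorter remainder. Let $z_l$ be the number of unfavoured values of $x$ in group $l$.

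Let $A$ consist of the strings that have exactly $z_l$ unfavoured values in group $l+1$, for each $1\le l<G$, and none elsewhere in $E$. Each unfavoured site of such a string in $E$ can be matched to a distinct earlier unfavoured site of $x$. This gives $w(\sigma)\ge w(x)$. With $H_2$ the binary entropy function,

$$|A|=\prod_{l<G}\binom a{z_l}\ge\prod_{l<G}\frac{2^{aH_2(z_l/a)}}{a+1}.$$

In each group $l<G$, let $V$ give the unfavoured value probability $(z_l+1)/(a+2)$. Let $V$ be uniform on the remaining sites, of which there are fewer than $2a$. Since $a\log(1+2/a)<3$,

$$-\log V(x_E)\le\sum_{l<G}\big[aH_2(z_l/a)+3\big]+2a .$$

As $G\le\sqrt N$, this proves (9). Given $w$ and $E$, the law $V$ is determined by the $z_l$, which leaves at most $(a+1)^G$ choices. Finally, $A$ is determined by the ordered set $E$, the bits outside it, the unfavoured values and the $z_l$. ∎

At a level $j<k$, define the *exposure* of a query and the total exposure by

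$$\nu(w)=\min\Big(1,\frac1{p_j|A(w,E_j,x)|}\Big),\qquad\Gamma_j=\sum_{w\text{ in the blank run}}\nu(w).$$

**Lemma 4.** *For $j<k$, the probability that the decoder succeeds at level $j$ while $\Gamma_j<2^{-2\kappa N}$ tends to zero.*

*Proof.* Consider the sets $A$ of Lemma 3 that lie in the subcube and have $p_j|A|\ge2^{2\kappa N}$. Each contains at least $p_j|A|/2$ points of $C_j^\circ$, except with probability at most $\exp(-2^{2\kappa N}/8)$. There are $2^{O(N\log N)}$ such sets, so this holds for all of them with probability $1-o(1)$. Assume it does, and condition on everything except the rounding variables.

For a query with $\nu=\nu(w)<2^{-2\kappa N}$, inequality (9) gives

$$w(x)\le2\nu\sum_{\sigma\in C_j^\circ}w(\sigma),\qquad1\le2\nu\,|C_j^\circ| .$$

Adding $x$ to $C_j^\circ$ therefore does not affect whether $Z=0$. When $Z>0$, it changes each marginal by at most $2\nu$. It raises both $\ln\sum w(\sigma)$ and the natural logarithm of the size of the set by amounts in $[0,2\nu]$, so it changes $\ln Z$ by at most $2\nu$.

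When the blank run issues this query, its rounding variables have not yet been used. The two oracles thus answer it differently with conditional probability at most $2(N+1)\nu/\delta$. Sum this over the queries issued while the accumulated exposure, including that of the current query, is below $2^{-2\kappa N}$. The total is at most $2(N+1)2^{-2\kappa N}/\delta=o(1)$.

Up to this probability, $\Gamma_j<2^{-2\kappa N}$ implies that the real and blank runs coincide. Success would then mean that the blank run contains the query pinned to $x$. That query has $|A|=1$ and exposure one, which is a contradiction. ∎

**Lemma 5.** *Under (8), the probability that the decoder succeeds at all levels $0,\dots,k$ tends to zero, uniformly over codes.*

*Proof.* For $j<k$ define a distribution $W_j$ on $\{0,1\}^{F_j}$ as a mixture. Choose a query $w$ of the blank run uniformly, choose a member of $\mathcal V(w,E_j)$ uniformly, and take its marginal on $F_j$. Let $W_k$ be the point mass at the decoder's output at level $k$, restricted to $F_k$.

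Fix all randomness other than $x$. Each $W_j$ is determined by $m$ and the bits in $F_0\cup\dots\cup F_{j-1}$. For each value of $m$, the product $W(x\mid m)=\prod_jW_j(x_{F_j})$ is therefore a probability distribution on $\{0,1\}^N$. Consequently

$$\mathbb E\big[2^NW(x\mid m(x))\big]\le\sum_m\sum_xW(x\mid m)\le2^{RN}.\tag{10}$$

We now bound $W_j$ from below for $j<k$. Put $f=|F_j|/|E_j|=1-h^{1/k}+O(1/N)$. Given $x$, $E_j$ and the blank run, $F_j$ is a uniform subset of $E_j$ of its size. For each query, take $V$ and $A$ from Lemma 3. Then $-\log V(x_{F_j})$ has mean $-f\log V(x_{E_j})$ and variance $O(N\log^2N)$. By Chebyshev's inequality,

$$V(x_{F_j})\ge2^{-N^{2/3}}\,V(x_{E_j})^f$$

with probability $1-o(1)$, uniformly over queries. By Markov's inequality, with probability $1-o(1)$ the queries satisfying this bound carry at least half of $\Gamma_j$. For each of them, (9) and $0\le f\le1$ give

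$$V(x_{F_j})\ge2^{-o(N)}\,p_j^f\,(p_j|A|)^{-f}\ge2^{-o(N)}\,p_j^f\,\nu(w).$$

Each component of the mixture has weight at least $2^{-bN-o(N)}$. Summing over these queries, we obtain

$$W_j(x_{F_j})\ge2^{-bN-o(N)}\,p_j^f\,\Gamma_j .$$

Here $p_j^f=2^{fhN-|F_j|-O(1)}$. By Lemma 4, outside an event of probability $o(1)$, success at level $j$ implies

$$2^{|F_j|}\,W_j(x_{F_j})\ge2^{\theta N-o(N)}.$$

Success at level $k$ implies $2^{|F_k|}W_k(x_{F_k})=2^{\lfloor hN\rfloor}$. Up to probability $o(1)$, success at all levels thus forces

$$2^NW(x\mid m)\ge2^{(h+k\theta)N-o(N)}.$$

By (8), (10) and Markov's inequality, this has exponentially small probability. ∎

*Proof of Theorems 2(b) and 1(b).* By Lemma 5, the error probabilities at the $k+1$ levels sum to at least $1-o(1)$. Some level $j$ therefore has error probability at least $1/(k+1)-o(1)$. By averaging, we can fix $E_j$, a set $C_j$ with $|C_j|\le2^{hN}$, and the rounding variables, so that the error probability is at least $c=1/(2k+2)$. Conditionally on these, $x$ is uniform on $C_j$ and independent of $\omega$. This proves Theorem 2(b).

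If $R_t<\psi(h_t)$, then $R_t<\Psi(h_t,b)$ for some $b>0$. Consider sources in which the data of all other terminals are zero. An oracle for terminal $t$ simulates an oracle for the joint source call by call, so the code becomes a code for one terminal. Theorem 2(b) supplies a source on which it fails, and that source satisfies (1) on its support. ∎

To treat an encoder that knows the source, we let the side information select one of very many independent hard instances. This device is known in cryptography as salting [22].

*Proof of Theorem 3.* A *page* consists of a random chain $E_0\supset\dots\supset E_k$, the rounding variables, and uniformly random functions

$$\varphi_j:\{0,1\}^{E_j}\to\{0,1\}^{\log(1/p_j)},\qquad j<k.$$

Draw a table of $K=2^{\lfloor3hN/4\rfloor}$ independent pages. The table defines a source as follows. Choose $x$, a page index $i$ and a level $j$ uniformly and independently. Using page $i$, let $y$ list $i$, $j$, the bits of $x$ outside $E_j$ and, if $j<k$, the value $\varphi_j(x_{E_j})$. This takes $(1-h/4)N+O(1)$ bits, which we pad to $N$.

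Each $P(\cdot\mid y)$ is uniform on its support, and its oracle uses the rounding variables of page $i$. By the Chernoff and union bounds, with probability $1-o(1)$ the table makes all these supports of size at most $2^{hN}$.

Suppose that each such table admitted an encoder and a decoder in $\mathcal D$ with error probability below $c=1/(2k+2)$. The encoder may be taken deterministic. Choose such a pair for each of these tables, and any fixed pair for the others. Let $M$ consist of the chosen decoder and the codeword of $x$. The pages are independent of each other and of $x$, so

$$\frac1K\sum_iI(\text{page }i\,;\,x,M)\le\frac{H(M)}K\le\frac{2^{hN/2}+N}K=o(1).$$

Whether decoding succeeds is determined by $x$, $M$, $i$, $j$ and the selected page. By Pinsker's inequality, the error probability changes by $o(1)$ if $y$ and its oracle are produced from a fresh page, while $M$ is still computed from the old table.

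In that experiment, the support of $P(\cdot\mid y)$ has the same joint law with $x$ and $E_j$ as the set $C_j$ above. The value $\varphi_j(x_{E_j})$ is uniform and independent of all three. This value, the index $i$ and the old table can therefore be regarded as the common randomness $\omega$. Lemma 5 bounds the error probability, averaged over $j$, from below by $1/(k+1)-o(1)$. This contradicts the upper bound $c+o(1)$. ∎

*Proof of Theorem 4.* Cut the sites into $k=\lceil2/h\rceil$ consecutive intervals $I_1,\dots,I_k$, each of length at most $hN$. Let $x$ be uniform. For each $j$, let $\varphi_j^\circ$ be an independent, uniformly random function from the bits in $I_j$ to the bits after $I_j$. Obtain $\varphi_j$ from it by resetting its value at $x_{I_j}$ to the corresponding bits of $x$.

The source at level $j$ agrees with $x$ before $I_j$, is uniform on $I_j$, and continues according to $\varphi_j$. Given this source, $x$ is uniform on its support. Define the blank run using $\varphi_j^\circ$, and count the output as a query.

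The two runs coincide until a query covers $I_j$ and agrees with $x$ there. Success at level $j$ thus places $x_{I_j}$ in a list of at most $2^{bN}+1$ strings, determined by $\omega$, $\varphi_j^\circ$, the codeword and the earlier bits. Success at all levels therefore has probability at most

$$2^{(R-1)N}\big(2^{bN}+1\big)^k,$$

which tends to zero if $b<(1-R)/k$. Some level has error probability at least $1/k-o(1)$, and averaging fixes a source. ∎

The scope of these lower bounds should be kept in mind. They count oracle calls, and they concern the worst source at given $\boldsymbol h$. The hard sources have exponentially long descriptions, so there is no conflict with the optimal codes known for memoryless or hidden Markov sources [7–9]. We prove nothing about decoders that can inspect a short description of $P$. Also, Theorem 1 requires one code to serve all sources that satisfy (1). The best region when each joint and conditional entropy is prescribed separately, and the analogue of (3) for several encoders, remain open.

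In summary, separate encoding has an exact computational price when the decoder knows the source only through its effective fields. Where unlimited computation needs rate $h$, subexponentially many calls need rate $h\ln(e/h)$ in the worst case, and sparse linear codes attain this in linear time. For one encoder, the curve (3) joins the two limits. Hence no choice of matrices can make a finite-precision TAP decoder reach, in subexponential time, the optimality for arbitrary sources that [6] found at equilibrium.

**References**

[1] C. E. Shannon, *Bell Syst. Tech. J.* **27** (1948) 379, 623.

[2] J. Ziv and A. Lempel, *IEEE Trans. Inf. Theory* **24** (1978) 530.

[3] D. Slepian and J. K. Wolf, *IEEE Trans. Inf. Theory* **19** (1973) 471.

[4] S. Miyake and F. Kanaya, Coding theorems on correlated general sources, *IEICE Trans. Fundamentals* **E78-A** (1995) 1063.

[5] B. Bauwens and M. Zimand, Universal almost optimal compression and Slepian-Wolf coding in probabilistic polynomial time, arXiv:1911.04268.

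[6] T. Murayama, Statistical mechanics of linear compression codes in network communication, arXiv:cond-mat/0106209.

[7] S. Kudekar, T. Richardson and R. Urbanke, arXiv:1201.2999.

[8] A. Yedla, Y.-Y. Jian, P. S. Nguyen and H. D. Pfister, arXiv:1208.4080; A. Yedla, H. D. Pfister and K. R. Narayanan, arXiv:1105.6374.

[9] E. Arıkan, Polar coding for the Slepian-Wolf problem based on monotone chain rules, *Proc. ISIT* (2012); V. Guruswami, P. Nakkiran and M. Sudan, Algorithmic polarization for hidden Markov models, *Proc. ITCS* (2019).

[10] J. Whang, A. Nagle, A. Acharya, H. Kim and A. G. Dimakis, arXiv:2106.02797; E. Ozyilkan and E. Erkip, arXiv:2402.07997.

[11] I. M. Jacobs and E. R. Berlekamp, *IEEE Trans. Inf. Theory* **13** (1967) 167.

[12] S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun, Diffusion posterior sampling is computationally intractable, arXiv:2402.12727.

[13] N. Anari, R. Gao and A. Rubinstein, Parallel sampling via counting, *Proc. STOC* (2024).

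[14] T. S. Han, *Inf. Control* **36** (1978) 133.

[15] C. Méasson, A. Montanari, T. Richardson and R. Urbanke, *IEEE Trans. Inf. Theory* **55** (2009) 4793; H. Roozbehani and Y. Polyanskiy, Graceful degradation over the BEC via non-linear codes, *Proc. ISIT* (2020).

[16] S. Chen, K. Cong and J. Li, Optimal inference schedules for masked diffusion models (2025); H. Lavenant and G. Zanella, Error bounds and optimal schedules for masked diffusions with factorized approximations (2025); Z. Aharoni and H. D. Pfister, arXiv:2610.32807; see also *Joint coding from masked predictions*, arXiv:2612.43266.

[17] L.-S. Juhn and L.-M. Tseng, *IEEE Trans. Broadcast.* **43** (1997) 268.

[18] W. Hoeffding, *J. Am. Stat. Assoc.* **58** (1963) 13; C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics* (1989).

[19] G. D. Forney, *Concatenated Codes* (MIT Press, 1966).

[20] M. Sipser and D. A. Spielman, *IEEE Trans. Inf. Theory* **42** (1996) 1710.

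[21] R. Gennaro and L. Trevisan, Lower bounds on the efficiency of generic cryptographic constructions, *Proc. FOCS* (2000).

[22] S. Coretti, Y. Dodis, S. Guo and J. Steinberger, Random oracles and non-uniformity, *Proc. EUROCRYPT* (2018).
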